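\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Near-optimal black-box sampling for weakly smooth potentials using noisy function values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Langevin Monte Carlo can be run on a black-box potential by smoothing it and estimating the smoothed gradient from function values. We determine, up to a factor $d^{o(1)}$, how many values are needed when each carries independent sub-Gaussian noise of size $\sigma$. The target on $\mathbb{R}^d$ is proportional to $\exp(-U(x)-\lambda|x|^2/2)$, where $\nabla U$ is $\alpha$-H\"older, $0<\alpha\le1$, and $|\nabla U(0)|^2\le\lambda d$. The H\"older parameters, $\lambda$ and the total variation accuracy are fixed. The query complexity is $d+\sigma^2d^{\theta}$, with $\theta=\alpha^2(1+\alpha)/(1+3\alpha+4\alpha^2)$ if $U$ is convex, and $\theta=\alpha^2/(1+\alpha)^2$ if only $U+\lambda|x|^2/4$ is convex. The lower bounds hold for all adaptive randomized algorithms when $\log\sigma\le(\log d)^2$. The upper bounds use only Gaussian smoothing.
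\end{abstract}
\end{frontmatter}

\section{Introduction}
Bayesian computation often requires samples from a density whose logarithm is available only through a simulation or a subsample of the data. We consider regularized targets
\begin{equation}
\pi(x)\propto\exp\big(-U(x)-\tfrac{\lambda}{2}|x|^2\big),\qquad x\in\mathbb{R}^d.\label{target}
\end{equation}
The standard tool is Langevin Monte Carlo (LMC),
\[
x_{k+1}=x_k-h(\nabla U(x_k)+\lambda x_k)+\sqrt{2h}\,\xi_k,
\]
whose classical analysis needs a Lipschitz gradient. Chatterji et al.\ \cite{CDJB} used Gaussian smoothing to treat weakly smooth potentials, whose gradient is only $\alpha$-H\"older. Doan, Dang and Nguyen \cite{DDN} replaced the Gaussian by a $p$-generalized Gaussian and, following \cite{NS}, estimated the smoothed gradient from function values. They suspected that their dependence on the dimension was not optimal.

The choice of smoothing matters most when the values are noisy, since a small radius amplifies the noise and a large radius biases the samples. Penalty and pseudo-marginal methods \cite{CD,AR} are usually run after averaging the noise down to constant size, which multiplies the cost by $\sigma^2$. Roy et al.\ \cite{RSBG} analyzed LMC with noisy values and asked for lower bounds. Chen et al.\ \cite[Theorem 3.5]{CCDR} gave a high-accuracy sampler that, for H\"older gradients and a warm start, makes $\widetilde O((1+\sigma^2)d^{2\alpha/(1+\alpha)})$ queries. With exact gradients and $\alpha=1$, the dimension dependence is subpolynomial \cite{OAI} but not polylogarithmic \cite{ZS}.

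We determine the optimal dependence on $d$ and $\sigma$ for every $\alpha\in(0,1]$, with the other parameters fixed and $|\nabla U(0)|^2\le\lambda d$. Up to a factor $d^{o(1)}$, and for $\log\sigma\le(\log d)^2$, it is $d+\sigma^2d^\theta$, where
\begin{equation}
\theta=\begin{cases}\dfrac{\alpha^2(1+\alpha)}{1+3\alpha+4\alpha^2}&\text{if $U$ is convex},\\[2mm]
\dfrac{\alpha^2}{(1+\alpha)^2}&\text{if $U+\frac\lambda4|x|^2$ is convex}.\end{cases}\label{theta}
\end{equation}
The first case is the setting of \cite{DDN}. Both cases give strongly log-concave targets, yet their exponents differ for every $0<\alpha<1$.

Our algorithm runs LMC with a smoothing radius of about $d^{-\theta/2}$, at which the smoothing bias can be much larger than one. It removes the bias by probing the potential along amplified displacements. For the lower bound we build a random potential from many weak creases and hide a linear term where this potential is unusually low. Gated Gaussian fields were used for gradient lower bounds in \cite{ZS}. Here the gate and the field must both respect convexity, which leads us to a Poisson field.

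Section 2 gives the assumptions and the properties of smoothing that we need. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 concludes. Standard inequalities, numbered (F1)--(F5), are listed in Appendix A, and the lemmas are proved in Appendix B.

\section{Weakly smooth potentials and noisy Gaussian smoothing}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random vector. The letters $\xi,\zeta$ denote standard Gaussian vectors. We assume A.1, together with either A.2 or the stronger A.3.

\medskip
\noindent A.1\quad $|\nabla U(x)-\nabla U(y)|\le L|x-y|^\alpha$ for all $x,y$, and $|\nabla U(0)|^2\le\lambda d$.

\noindent A.2\quad $U(x)+\lambda|x|^2/4$ is convex.

\noindent A.3\quad $U$ is convex.
\medskip

A query at $x$ returns $U(x)+\mathrm n$. Given $x$, the noise $\mathrm n$ is independent of the past and satisfies $\E e^{t\mathrm n}\le e^{\sigma^2t^2/2}$ for all real $t$. Fix $\alpha\in(0,1]$, $L,\lambda>0$ and $\varepsilon\in(0,1)$. Let $Q(d,\sigma)$ be the least number of queries with which some randomized algorithm outputs a law within total variation $\varepsilon$ of \eqref{target}, for every such $U$ and every such noise. By rescaling we take $\lambda=1$, and $d$ is always large.

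Put $\kappa=\alpha$ when only A.2 is assumed, and $\kappa=2\alpha/(1+\alpha)$ under A.3. Then \eqref{theta} reads $\theta=\alpha^2/(1+2\alpha+\alpha\kappa)$.

We now fix the parameters of the algorithm. Let $C_1$ be a large constant depending on $\alpha$, let $\gamma>0$ be small in terms of $\alpha$ and $C_1$, and set $B=2\lceil d^\gamma\rceil$ and $q=\lceil20/\gamma\rceil$. Let $\eta$ and $h$ be the largest powers of $B^{-2}$ below $d^{-\theta}B^{-C_1}$ and $d^{-1}B^{-C_1}$, respectively. Put
\[
\Delta=\eta^{\kappa/2}d^{\alpha/2},\qquad\delta=B^{-\alpha C_1/2}.
\]
Then $\eta\Delta\ge1$, $\eta\ge d^{-1/2}$, and
\begin{equation}
\max\big\{\sqrt\eta\,(\eta\Delta)^\alpha,\ \ \eta^{1+\alpha}d^{(\alpha-1/2)_+},\ \ \eta^{\alpha/2},\ \ \sqrt{hd}\,\big\}\le\delta.\label{small}
\end{equation}
The first entry is the one that determines $\theta$. The second uses $(1+\alpha)\theta\ge\alpha-\frac12$, which for the smaller $\theta$ reduces to $(1-\alpha)(1+2\alpha+2\alpha^2-2\alpha^3)\ge0$.

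The symbol $\lesssim$ hides constants independent of $d$ and $\sigma$. We write $X\preccurlyeq a$ if $\|X\|_p\lesssim B^ca$ for each fixed $p$, where $c$ depends only on $\alpha$, and not on $p$, $\gamma$ or $C_1$.

Call $f$ \emph{admissible} if it satisfies the same assumptions as $U$, except that $|\nabla f(0)|\le B\sqrt d$ is allowed. For admissible $f$ define
\begin{gather*}
f_r(x)=\E f(x+\sqrt r\xi),\qquad W_r(x)=-\log\E e^{-f(x+\sqrt r\xi)},\\
\omega_r(x,g)=\|\nabla f(x+\sqrt r\xi)-g\|_2,\qquad\pi_{z,r}(x)\propto e^{-f(x)-|x-z|^2/2r}.
\end{gather*}
Function values give access to $f_r$, whereas sampling requires $W_r$. The first lemma compares the two.

\begin{lem}\label{smooth}
Let $0<r\le1/4$.

(i) $\|\nabla^2f_r\|_{\rm op}\lesssim r^{(\alpha-1)/2}$, and the Schatten $4$-norm satisfies $\|\nabla^2f_r\|_{S_4}^2\lesssim r^{\alpha-1}d^{(\alpha-1/2)_+}\log d$.

(ii) $\nabla W_r(z)=\int\nabla f\,d\pi_{z,r}$ is $\alpha$-H\"older with constant $2L$, and $\nabla^2W_r\succeq-\frac23I$. If $f$ is convex, so is $W_r$.

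(iii) $|\nabla W_r(x+rg)-\nabla f_r(x)|\lesssim(r\,\omega_r(x,g))^\alpha$ for all $x,g$.
\end{lem}
\begin{proof}See Appendix B.1.\end{proof}

Write $W=W_\eta$ and $\Phi(z)=W(z)+|z|^2/(2(1-\eta))$, which is $\frac13$-strongly convex. If $Z$ has density proportional to $e^{-\Phi}$ and $X\sim\pi_{Z,\eta}$, then $X\sim\pi_{0,1}$. Let $Z^*(u)$ be the stationary Langevin diffusion for $\Phi$, and let $\omega^*(z)=\|\nabla f-\nabla W(z)\|_{L^2(\pi_{z,\eta})}$. The next lemma is the only place where A.3 improves the upper bound.

\begin{lem}\label{fluct}
For each fixed $p$ and all $0\le u\le\eta$,
\[
\|\omega^*(Z^*(0))\|_p+\|\nabla W(Z^*(u))-\nabla W(Z^*(0))\|_p\lesssim\Delta.
\]
\end{lem}
\begin{proof}See Appendix B.2.\end{proof}

By averaging repeated queries we may assume $\sigma^2\le\eta d$. This multiplies the cost by at most $1+\sigma^2/(\eta d)$. Noisy values can then be converted into smoothed gradients whose noise is almost exactly Gaussian.

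\begin{lem}\label{measure}
Let $y=\sum_ic_i\nabla f_{r_i}(z_i)$, where the $c_i$, $z_i$ and $r_i\in[t,\eta]$ are known, $\sum|c_i|\le C$, and $|\nabla f(z_i)|\le B^3\sqrt d$. For $v>0$ one can sample from $N(y,vI)$ with $n\preccurlyeq1+\eta dC^2/(tv)$ queries, up to total variation error $O(nd^{-20})$.
\end{lem}
\begin{proof}See Appendix B.3.\end{proof}

We call this operation \emph{measuring $y$ with variance $v$}. The algorithm sees only the sum of $y$ and the noise.

\section{Black-box sampling with bias correction}
We treat measurements as exact until the last step of the proof of Theorem \ref{upper}.

A \emph{state} is a pair $\mathsf x=(m,g)$, where $m$ is a known point and $g$ is a known convex combination of vectors $\nabla f_\eta(z_i)$ at known points $z_i$. The state represents the unknown point $Z=m+\eta g$. It is \emph{regular} if $|m|\le B^2\sqrt d$ and $\omega_\eta(m,g)\le B^2\Delta$.

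Start from $m_0=0$ and $g_0=\nabla f_\eta(0)$. With $a_k=\nabla f_\eta(m_k)$ and known inputs $I_k$, the \emph{main chain} is
\begin{equation}
\begin{aligned}
Z_{k+1}&=Z_k-h\Big(\frac{Z_k}{1-\eta}+a_k\Big)+\sqrt h\,\xi_k+I_k,\\
g_{k+1}&=g_k+\frac h\eta(a_k-g_k).
\end{aligned}\label{chain}
\end{equation}
To obtain $m_{k+1}$, measure $h\frac{1-2\eta}{1-\eta}g_k-2ha_k$ with variance $h$, and add $(1-\frac h{1-\eta})m_k+I_k$. This costs $\preccurlyeq1$ queries. The inputs will supply the other half of the Langevin noise and correct the bias $a_k-\nabla W(Z_k)$.

To identify this bias, define the \emph{descent} from a state by $m(\eta)=m$ and
\begin{equation}
m(r-h)=m(r)-h\big(\nabla f_r(m(r))-g\big)+\sqrt{h/2}\,(\xi_r+\xi_r'),\label{descent}
\end{equation}
for $r=\eta,\eta-h,\dots,h$. Here $\xi_r$ is measurement noise, while $\xi'_r$ is drawn by the algorithm. A descent costs $\preccurlyeq\eta/h$ queries.

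\begin{lem}\label{desc}
From a regular state, $\omega_r(m(r),g)\preccurlyeq\Delta$ for every $r$. Moreover,
\[
\mathcal W_2(m(0),\pi_{Z,\eta})\preccurlyeq\sqrt\eta,\qquad|\nabla W(Z)-\E\nabla f_h(m(h))|\preccurlyeq\delta.
\]
\end{lem}
\begin{proof}See Appendix B.4.\end{proof}

Let $t_j=\eta B^{-2j}$ for $0\le j\le J$, where $t_J=h$. For $j\ge1$ set
\[
Y_j=m(t_j),\quad V_j=h\!\!\sum_{t_j<r\le t_{j-1}}\!\!\big(\nabla f_r(m(r))-g\big),\quad G_j(\beta)=\nabla f_{t_j}(Y_j+\beta V_j).
\]
The point $Y_j+V_j$ equals $m(t_{j-1})$ plus independent Gaussian noise of variance $t_{j-1}-t_j$. Hence
\begin{equation}
\nabla f_\eta(m)-\E\nabla f_h(m(h))=\sum_{j=1}^J\E[G_j(1)-G_j(0)].\label{tele}
\end{equation}

Measuring these differences directly is too expensive when $t_j\ll\eta$, so we amplify $V_j$. For $b\ge1$ and a function $G$, let $P_b$ be the polynomial of degree at most $q$ that interpolates $G$ at $0,b,\dots,qb$. Define
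\[
\mathsf L_bG=P_b(1)-P_b(0),\qquad\mathsf H_b=\mathsf L_{b/B}-\mathsf L_b\quad(b\ge B).
\]
The functional $\mathsf L_b$ annihilates constants and has coefficients $O(1/b)$. The functional $\mathsf H_b$ annihilates polynomials of degree at most $q$ and has coefficients $O(B/b)$. With $b_j=\min(B^j,\eta^{-1/2})$,
\begin{equation}
G_j(1)-G_j(0)=\mathsf L_1G_j=\sum_{b=B,B^2,\dots,b_j}\mathsf H_bG_j+\mathsf L_{b_j}G_j.\label{split}
\end{equation}

Each term $\mathsf H_bG_j$ defines a \emph{value channel}. Each term $\mathsf L_{b_j}G_j$ with $b_j=B^j$ defines a \emph{gradient channel}, with $b=b_j$. The other terms are discarded. The number $N$ of channels is bounded independently of $d$. A channel $c$ has a \emph{window length} $s=\eta b^2\le1$, and we write $F_c(\mathsf x)$ for the expectation of its term.

\begin{lem}\label{channel}
At a regular state $\mathsf x$,
\[
|F_c(\mathsf x)|\preccurlyeq\delta/\sqrt s,\qquad\Big|\nabla f_\eta(m)-\sum_cF_c(\mathsf x)-\nabla W(Z)\Big|\preccurlyeq\delta.
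\]
For each channel, $\preccurlyeq s/h$ queries suffice to produce a vector $R$ with
\[
|\E R-sF_c(\mathsf x)|\preccurlyeq s\delta,\qquad\mathcal W_2\big(R-\E R,\ N(0,\tfrac sNI)\big)\preccurlyeq\sqrt s\,\delta.
\]
\end{lem}
\begin{proof}See Appendix B.5.\end{proof}

The algorithm runs \eqref{chain} for $2B/h$ steps and then outputs the endpoint of a descent. The input $I_k$ is the sum of one contribution from each channel. A channel divides time into windows of $n=s/h$ steps. At the start of a window it chooses a vector $R$, and during the window it contributes
\[
R/n+\sqrt{h/N}\,(\zeta_k-\bar\zeta),
\]
where the $\zeta_k$ are fresh and $\bar\zeta$ is their average over the window. For windows that start at a time $kh\le B$, take $R\sim N(0,\frac sNI)$. For later windows, obtain $R$ from Lemma \ref{channel}, applied at a uniformly random state of the preceding window.

\begin{thm}\label{upper}
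Fix $\alpha\in(0,1]$, $L,\lambda>0$ and $\varepsilon\in(0,1)$. Assume A.1 and either A.2 or A.3, and let $\theta$ be the corresponding exponent in \eqref{theta}. For every $\gamma_0>0$, all sufficiently large $d$ and all $\sigma\ge0$,
\[
Q(d,\sigma)\le d^{\gamma_0}\big(d+\sigma^2d^\theta\big).
\]
\end{thm}

\begin{proof}
\emph{Step 1: coupling.} Consider a window that starts after time $B$. If all states of the preceding window are regular, Lemma \ref{channel} and an optimal coupling give
\begin{equation}
R=h\sum_lF_c(\mathsf x_l)+s\beta_R+\sqrt{s/N}\,\zeta_R+e_R,\label{decomp}
\end{equation}
where $l$ runs over that window and $|\beta_R|\preccurlyeq\delta$. Given everything generated earlier, $\zeta_R$ is standard Gaussian, and $e_R$ has mean zero and second moment $\preccurlyeq s\delta^2$. The term $e_R$ includes the fluctuation due to the random choice of state. If some state is irregular, let $\zeta_R$ be a fresh Gaussian and put $e_R=0$. In the earlier windows put $\zeta_R=\sqrt{N/s}\,R$.

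Replacing every $R$ by $\sqrt{s/N}\zeta_R$ turns the inputs into independent $N(0,hI)$ vectors $I_k^\circ$. Drive $Z^*$ by a Brownian motion with increments $\sqrt h\xi_k+I_k^\circ$. Write $Z_k^*=Z^*(kh)$ and $g_k^*=\nabla W(Z_k^*)$.

Let $\mathcal E$ be the event that, up to time $2B$:
\begin{itemize}
\item $|Z_k^*|\lesssim B\sqrt d$, and $Z^*$ moves by at most $B\sqrt{hd}$ within each step;
\item $\omega^*(Z_k^*)\le B\Delta$, and $|g_k^*-g_l^*|\le B\Delta$ whenever $|k-l|h\le\eta$;
\item in each channel, all partial sums of the $e_R$ have norm at most $\sqrt\delta$.
\end{itemize}
By concentration, Lemma \ref{fluct} and Doob's inequality, $\mathbb P(\mathcal E^c)\preccurlyeq\delta$. We work on $\mathcal E$, and put $D_k=|Z_k-Z_k^*|$ and $D_k'=|g_k-g_k^*|$.

The map $z\mapsto z-h\nabla\Phi(z)$ takes a squared distance $D^2$ to at most $(1-\frac23h)D^2+O(h^2(1+D^2))$. It therefore contracts by $1-h/4$ above a scale of order $\sqrt h$. Suppose that
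\[
Z_{k+1}=Z_k-h\nabla\Phi(Z_k)+\sqrt h\xi_k+I_k^\circ+hw_k+E_{k+1}-E_k,
\]
with $E_0=0$ and $|E_k|\le1$. Applying the contraction to $Z_k-E_k$ and $Z_k^*$ gives
\begin{equation}
D_k\lesssim e^{-kh/4}D_0+h\sum_{l<k}e^{-(k-l)h/4}|w_l|+\max_{l\le k}|E_l|^\alpha+(B\delta)^\alpha.\label{compare}
\end{equation}

\emph{Step 2: regularity.} By (F1), $\pi_{Z_k^*,\eta}$ is within Wasserstein distance $\eta\omega^*(Z_k^*)$ of $N(Z_k^*-\eta g_k^*,\eta I)$. Using A.1 and $y^\alpha\le1+y$, we get
\[
|a_k-g_k^*|\le\omega_\eta(m_k,g_k^*)\lesssim B\Delta+D_k+\eta D_k'.
\]
Consequently $\omega_\eta(m_k,g_k)\lesssim B\Delta+D_k+D_k'$. Since $\eta\Delta\ge1$, Lemma \ref{smooth}(iii) gives
\[
|a_k-\nabla W(Z_k)|\lesssim\eta(B\Delta+D_k+D_k').
\]

Let $u_k=B\Delta+B\sqrt d\,e^{-kh/10}$. We claim that $D_k\le Au_k$ and $D_k'\le A'u_k$ for suitable constants $A,A'$. These bounds hold at $k=0$, and they make $\mathsf x_k$ regular once $kh\ge B$.

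Suppose they hold before step $k$. Then \eqref{decomp} applies to all corrections used so far. Put the contributions of the $e_R$ into $E$. Put $\nabla W(Z_l)-a_l$ and the mean corrections into $w_l$. The latter are $\preccurlyeq\delta/\sqrt\eta$, hence at most $\Delta$ for large $C_1$. By \eqref{compare},
\[
D_k\le Cu_k\big(1+\eta(A+A')\big).
\]
Next, $g_k$ is an average of earlier $a_l$ with weights that decay geometrically on the time scale $\eta$. Also $|g_k^*-g_l^*|\le B\Delta(1+(k-l)h/\eta)$. Therefore
\[
D_k'\le Cu_k(1+A+\eta A').
\]
As $\eta\to0$, the choices $A=2C$ and $A'=2C(1+A)$ close the induction.

\emph{Step 3: accuracy.} Apply \eqref{compare} again, starting at time $B$, with a different splitting. Let $w_k$ be $\nabla W(Z_k)-a_k+\sum_cF_c(\mathsf x_k)$ plus the current biases $\beta_R$. Then $|w_k|\preccurlyeq\delta$ by Lemma \ref{channel}.

Now $E_k$ consists of the contributions of the $e_R$, minus those terms $hF_c(\mathsf x_l)$, $l<k$, that have not yet been injected. The latter come from at most two windows per channel, so their sum is $\preccurlyeq\sqrt s\,\delta\le\delta$. Thus $|E_k|\preccurlyeq\sqrt\delta$, and at the final step $D_k\preccurlyeq\delta^{\alpha/2}$.

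The map $z\mapsto\pi_{z,\eta}$ is $2$-Lipschitz in $\mathcal W_2$ by (F1). Choose $C_1$ large and use Lemma \ref{desc}. The output $\hat X$ can then be coupled with $X\sim\pi_{0,1}$ so that
\begin{equation}
\mathbb P(|\hat X-X|>1/B)\lesssim1/B.\label{close}
\end{equation}

\emph{Step 4: total variation and cost.} The run makes $\preccurlyeq1/h$ queries. The gradient condition in Lemma \ref{measure} holds for the main chain on $\mathcal E$. For descents and probes from regular states, it fails with probability smaller than any power of $1/d$. So \eqref{close} remains true with the actual measurements.

We pass to total variation by Gaussian localization \cite{EM}. Now let $\pi_{y,\tau}$ be defined with $f=U$, and start from $(y,\tau)=(0,1)$. Draw $X\sim\pi_{y,\tau}$ and set $y'=(y+X+\sqrt\tau\xi)/2$. The conditional law of $X$ given $y'$ is $\pi_{y',\tau/2}$. Repeat with a fresh draw $O(\log d)$ times, until $\tau\le d^{-3}$. The resulting law $\pi_{y,\tau}$ has average $\pi$.

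At every stage $\E|y|\lesssim\sqrt d$. Hence $x\mapsto U(y+\sqrt\tau x)$ is admissible except with probability $O(1/B)$. By \eqref{close}, using our sampler in place of an exact draw changes the law of $y'$ by $O(1/B)$ in total variation. Finally output a sample of $N(y,\tau I)$, which by (F1) is within $o(1)$ of $\pi_{y,\tau}$. The total error is $o(1)$.

Undoing the averaging, the number of queries is $\preccurlyeq h^{-1}(1+\sigma^2/(\eta d))$. This is at most $d^{\gamma_0}(d+\sigma^2d^\theta)$ for small $\gamma$.
\end{proof}

\begin{rem}
For $\alpha=1/2$, the coefficient of $\sigma^2$ is $d^{3/28+o(1)}$ under A.3 and $d^{1/9+o(1)}$ under A.2. The warm-start bound of \cite{CCDR} has coefficient $d^{2/3}$. That bound is polylogarithmic in $1/\varepsilon$, whereas we keep $\varepsilon$ fixed.
\end{rem}

\section{Lower bound for regularized potentials}
This section uses its own notation, apart from $\alpha,\kappa,\theta$. Put $\Lambda=\log d$ and $\mu=d^{-\theta/2}$. Let $k=d$ for the class A.2, and $k=\mu^{2(1-\alpha)/(1+\alpha)}d$ for the class A.3. Set
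\[
\ell=\mu\sqrt k,\qquad M=d/k,\qquad u=\mu^2\ell^{\alpha-1}/\Lambda^2.
\]
Then $\ell\ge1$, $\mu^2M\le1$, $\ell^\alpha=\mu^\kappa d^{\alpha/2}$ and $(\mu^2\ell^\alpha)^\alpha=1/\mu$.

Let $\Pi=\{(e_i,a_i)\}$ be a Poisson process on $\mathbb{R}\times\mathbb{R}^d$ with intensity $\nu=k\exp(-y)\,dy\otimes N(0,I)$, and let
\[
v_i(x)=e_i+\frac{\ip{a_i}x}{\mu\sqrt d}-\frac{|x|^2}{2\mu^2d}.
\]
A change of variables shows that, for each $x$, the points $(v_i(x),a_i-x/(\mu\sqrt d))$ again form a Poisson process with intensity $\nu$. This is the stationarity behind max-stable fields \cite{KSH}. Call $i$ \emph{active} at $x$ if $v_i(x)\ge0$. The number of active indices is Poisson with mean $k$.

Fix a smooth, concave, nondecreasing $\chi\le2$ that equals $y$ for $y\le1$ and is constant for $y\ge2$. Put $\bar v=M\chi(v/M)$, and define
\begin{gather*}
S(x)=\max\Big\{\sum_i\big(w_i\bar v_i(x)-\tfrac12w_i^2\big):\ 0\le w_i\le1,\ \sum_iw_i\le2k\Big\},\\
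\psi(v)=\max_{0\le w\le1}(w\bar v-\tfrac12w^2),\qquad S^\circ(x)=\sum_i\psi(v_i(x)).
\end{gather*}
We have $0\le\psi(v)\le\min(v_+,2M)$. Also $S\le S^\circ$, with equality when at most $2k$ indices are active. Let
\[
R=u(S-\E S^\circ),\qquad R^\circ=u(S^\circ-\E S^\circ),\qquad K=\operatorname{Var}R^\circ(x)\asymp ku^2.
\]
Put $D=K/\ell^\alpha$ and $G=D^\alpha/\Lambda$. Then $G\asymp\mu^{-1}\Lambda^{-4\alpha-1}$, $G\ll D\le\min(K,\ell)$, and $K\ll k$.

Fix a smooth convex $\varphi$ that vanishes on $(-\infty,0]$ and equals $y-\frac12$ on $[1,\infty)$. Let $z$ be a uniform unit vector independent of $\Pi$, and set
\begin{equation}
F(x)=R(x)+\frac{GD}4\,\varphi\Big(\frac4D\Big(\ip zx-\frac{R(x)}{\ell^\alpha}\Big)-1\Big).\label{gate}
\end{equation}

It remains to make $F$ convex and to switch it off far from the origin. Let $\rho=c_0d^{(\alpha-1)/2}$, with $c_0\in(0,1)$ small in terms of $L$. Let $H(x)=\rho d\,P(x/\sqrt d)$. Here $P$ is smooth, radial and convex, equals $|y|^2-4$ for $|y|\le5$, and has gradient and Hessian bounded by absolute constants. Define
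\[
U=H+\rho d\,\varphi\Big(\frac{\rho|x|^2/2+F-H}{\rho d}\Big)
\]
on $\mathcal B=\{|x|\le4\sqrt d\}$, and $U=H$ elsewhere.

\begin{lem}\label{class}
With probability $1-o(1)$, $U$ satisfies A.1 and the assumption, A.2 or A.3, for which $k$ was chosen.
\end{lem}
\begin{proof}See Appendix B.6.\end{proof}

\begin{lem}\label{mass}
$\E\,\pi\big(\{x\in\mathcal B:\ip zx\le-G/3\}\big)\to1$.
\end{lem}
\begin{proof}See Appendix B.7.\end{proof}

A sampler must therefore learn about $z$. Consider a deterministic algorithm with $N(0,\sigma^2)$ noise, where $1\le\sigma\le e^{\Lambda^2}$. Suppose it makes $T\le n\sigma^2$ queries, where $n=d^\theta/\Lambda^{13}$.

In the \emph{clipped model}, replace $\ip zx$ in \eqref{gate} by $\min(\ip zx,D/8)$. A response can then depend on $z$ only at a \emph{low} point, meaning $x\in\mathcal B$ with $R(x)\le-K/8$. Call a low query an \emph{anchor} if its distance from every earlier anchor is at least $\mu\sqrt d\,\Lambda$. Put $N=\lceil n\Lambda\rceil$.

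\begin{lem}\label{info}
In the clipped model:

(i) with probability $1-o(1)$, there are fewer than $N$ anchors;

(ii) if the run is stopped when it proposes an $N$th anchor, its transcript $\mathcal T$ satisfies $I(z;\mathcal T\mid\Pi)\lesssim n\Lambda^2$.
\end{lem}
\begin{proof}See Appendix B.8.\end{proof}

\begin{thm}\label{lower}
In the setting of Theorem \ref{upper}, there is $c>0$ such that, for all sufficiently large $d$ and $0\le\sigma\le\exp((\log d)^2)$,
\[
Q(d,\sigma)\ge c\Big(d+\frac{\sigma^2d^\theta}{(\log d)^{13}}\Big).
\]
This holds even when the noise is known to be $N(0,\sigma^2)$.
\end{thm}

\begin{proof}
We average over a random potential, so we may condition on the internal randomness of the algorithm.

First let $\sigma\ge1$ and $T\le n\sigma^2$. In the stopped clipped model, consider the event that some query, or the output, lies in $\mathcal B$ and satisfies $|\ip zx|\ge G/4$. If these points were independent of $z$, the event would have probability at most $2(T+1)e^{-G^2/512}$. By (F4) and Lemma \ref{info}(ii), its actual probability is $\lesssim n\Lambda^2/G^2=o(1)$.

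Since $G/4\le D/8$, Lemma \ref{info}(i) shows that the stopped clipped run agrees with the true run with probability $1-o(1)$. So the true output lies in the set of Lemma \ref{mass} with probability $o(1)$. By Lemmas \ref{class} and \ref{mass}, some potential in the class gives total variation error $1-o(1)$.

For the term $d$, take $U(x)=-\ip yx$ with $y\sim N(0,I/4)$, and allow $d/200$ exact queries. With probability $1-o(1)$, this potential is in the class and the posterior mean of $y$ has squared norm at most $d/700$. The posterior covariance is at most $I/4$. Hence the output lies in $\{x:|x|\le2\sqrt d,\ \ip yx\ge d/8\}$ with probability $o(1)$. The target $N(y,I)$ gives this set average mass $1-o(1)$. This bound also covers $\sigma<1$.
\end{proof}

\begin{rem}
Theorem \ref{lower} applies to every way of choosing the queries, while Theorem \ref{upper} uses only Gaussian smoothing. In this model, $p$-generalized Gaussian smoothing therefore cannot improve the worst-case complexity by any power of $d$.
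\end{rem}

\section{Conclusion}
For fixed H\"older parameters, regularization and accuracy, and for $\log\sigma\le(\log d)^2$, we have found the query complexity of sampling from noisy values up to a factor $d^{o(1)}$. Noise variance up to $d^{1-\theta}$ costs no additional power of $d$, and beyond that level the cost is linear in the variance. The endpoint $\alpha=0$ is not treated. The optimal joint dependence on $L$, $\lambda$ and $\varepsilon$ remains open.

\appendix
\section{Distance measures and standard inequalities}
We write $\mathcal W_2$ for the least $L^2$ distance over couplings, $\mathrm{KL}$ for relative entropy, and $I(\cdot\,;\cdot)$ for mutual information. Total variation is the largest difference between the probabilities of an event.

\medskip\noindent(F1) \cite{BGL} Let $P\propto e^{-\Psi}$ with $\Psi$ $c$-strongly convex, and let $P'\propto e^{-\Psi-g}$. Then
\[
\tfrac c2\mathcal W_2^2(P,P')\le\mathrm{KL}(P'\|P)\le\tfrac1{2c}\|\nabla g\|^2_{L^2(P')}.
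\]
Lipschitz functions have dimension-free sub-Gaussian concentration under $P$. A real H\"older function is within a constant of a Lipschitz function, so it also has $O(1)$ fluctuations in each $L^p$.

\medskip\noindent(F2) \cite{BGL,Pis} For $p\ge2$ we have $\|A(\xi)-\E A(\xi)\|_p\le C_p\|\nabla A(\xi)\|_p$. If $A=\sum_jA_j$ is the Hermite expansion of a scalar or vector function, then $\|A_j\|_p\le(p-1)^{j/2}\|A_j\|_2$, and
\[
\E_\zeta A\big(c\xi+\sqrt{1-c^2}\zeta\big)=\sum_jc^jA_j(\xi).
\]

\noindent(F3) If $\E A(\zeta)=0$ and $\|\nabla A\|_{S_4}\le a$ everywhere, then $\mathcal W_2(\xi+A(\zeta),N(0,I))\le a^2$. Indeed, the Gaussian covariance identity gives a Stein kernel for $\xi+A(\zeta)$ equal to $I$ plus an average of matrices $\nabla A(\zeta)\nabla A(\zeta')^\top$. Each has Frobenius norm at most $a^2$. By \cite[Proposition 3.1]{LNP}, the Wasserstein distance is at most the root mean square Frobenius distance of a Stein kernel from $I$.

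\medskip\noindent(F4) If $\E e^{A(X,y)}\le1$ for every fixed $y$, then $\E A(X,Y)\le I(X;Y)$. In particular, an event of probability $p$ under the product of the marginals has joint probability at most $(I(X;Y)+\log2)/\log(1/p)$.

\medskip\noindent(F5) Let $\Pi$ be Poisson with intensity $\nu$, let $A(\Pi)>0$, and write $A^a=A(\Pi\cup\{a\})$. Wu's inequality \cite{Wu} states that
\[
\operatorname{Ent}(A)\le\E\int\big(A^a\log(A^a/A)-A^a+A\big)\,\nu(da).
\]
Mecke's formula \cite{LP} is $\E\int g(a,\Pi\cup\{a\})\,\nu(da)=\E\sum_{a\in\Pi}g(a,\Pi)$ for $g\ge0$.

\section{Proofs}
\subsection{Proof of Lemma \ref{smooth}}
(i) Let $P$ be an orthogonal projection of rank $j$. Gaussian integration by parts gives
\[
\sqrt r\,\nabla^2f_r(x)P=\E\big[\big(\nabla f(x+\sqrt r\xi)-\nabla f(x+\sqrt r(I-P)\xi)\big)(P\xi)^\top\big].
\]
By Bessel's inequality, its squared Frobenius norm is at most $L^2(rj)^\alpha$. So the $j$th largest singular value of $\nabla^2f_r(x)$ is at most $L(rj)^{(\alpha-1)/2}$. Both bounds follow.

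(ii) The measure $\pi_{z,r}$ is $(1/r-1/2)$-strongly log-concave. By (F1), $\mathcal W_2(\pi_{z,r},\pi_{z',r})\le2|z-z'|$, which gives the H\"older bound. The other claims follow from $\nabla^2W_r=I/r-\operatorname{Cov}(\pi_{z,r})/r^2$ and the Poincar\'e inequality.

(iii) The measure $\pi_{x+rg,r}$ is the tilt of $N(x,rI)$ by $e^{-f+\ip g\cdot}$. By (F1), their Wasserstein distance is at most $2r\omega_r(x,g)$. Apply A.1. \qed

\subsection{Proof of Lemma \ref{fluct}}
Let $z_0$ minimize $\Phi$, and write $Z=Z^*(0)$. Then $\|Z-z_0\|_p\lesssim\sqrt d$, so $\|\nabla\Phi(Z)\|_p\lesssim\sqrt d$ and $\|Z^*(u)-Z\|_p\lesssim\sqrt{\eta d}$. Let $X,X'$ be conditionally independent samples from $\pi_{Z,\eta}$. They satisfy $\|X-X'\|_p\lesssim\sqrt{\eta d}$. H\"older continuity now proves the lemma when $\kappa=\alpha$.

Assume A.3. Integration by parts gives
\[
\E\operatorname{tr}\nabla^2W(Z)=\E\ip{\nabla W(Z)-\nabla W(z_0)}{\nabla\Phi(Z)}\lesssim d^{(1+\alpha)/2}.
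\]
Since $\eta\nabla^2W(Z)=\operatorname{Cov}(\nabla f(X),X\mid Z)$,
\[
\E\ip{\nabla f(X)-\nabla f(X')}{X-X'}=2\eta\,\E\operatorname{tr}\nabla^2W(Z).
\]
The map $T_v(z)=\E[Z^*(v)\mid Z=z]$ is $1$-Lipschitz by synchronous coupling. Reversibility and $\nabla^2W\succeq0$ give
\begin{align*}
\E\ip{\nabla W(Z^*(u))-\nabla W(Z)}{Z^*(u)-Z}&=2\int_0^u\E\operatorname{tr}\big(\nabla^2W(Z)\nabla T_v(Z)\big)\,dv\\
&\le2u\,\E\operatorname{tr}\nabla^2W(Z).
\end{align*}

A convex function $g$ with $\alpha$-H\"older gradient satisfies
\[
|\nabla g(x)-\nabla g(y)|^{1+1/\alpha}\lesssim\ip{\nabla g(x)-\nabla g(y)}{x-y}.
\]
So $|\nabla f(X)-\nabla W(Z)|$ and $|\nabla W(Z^*(u))-\nabla W(Z)|$ both have mean $\lesssim(\eta d^{(1+\alpha)/2})^{\alpha/(1+\alpha)}=\Delta$. The first is a H\"older function of the strongly log-concave pair $(X,Z)$. The second is a H\"older function of $Z$ and the Brownian path, in the Cameron--Martin norm. Concentration upgrades both bounds to $L^p$, and conditional Jensen gives the bound on $\omega^*$. \qed

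\subsection{Proof of Lemma \ref{measure}}
We extract the first Hermite component by interpolation, as in Pisier's treatment of $K$-convexity \cite{Pis}. We then use the Poisson rejection step described in \cite{CCDR}.

We may assume $C=\sum|c_i|>0$. Put $n_0=\lceil B^{10}\eta dC^2/(tv)\rceil$ and $\vartheta=y/\sqrt{n_0v}$. It suffices to draw $n_0$ samples from $N(\vartheta,I)$ and multiply their sum by $\sqrt{v/n_0}$.

Choose $\varpi_0,\dots,\varpi_q$ with $\sum_l\varpi_ll^j=\mathbf 1_{j=1}$ for $0\le j\le q$. Given $\xi$, choose $i$ with probability $|c_i|/C$ and form
\[
Y=\frac{CB\operatorname{sign}c_i}{\sqrt{n_0vr_i}}\sum_{l=0}^q\varpi_l\,\hat f\Big(z_i+\sqrt{r_i}\big(\tfrac lB\xi+\sqrt{1-l^2/B^2}\,\zeta_l\big)\Big),
\]
where $\hat f$ denotes a noisy value. As $\sum\varpi_l=0$, we may subtract $f_{r_i}(z_i)$ from each value. The differences have $L^p$ norm $\lesssim B^3\sqrt{\eta d}$, so $\|Y\|_p\lesssim1/B$. By (F2), $\E[Y\mid\xi]=\ip\vartheta\xi+O(B^{-q})$ in $L^2$. In particular $|\vartheta|\lesssim1/B$.

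Clip $Y$ to $[-1,1]$, and let $\bar y(\xi)$ be its new conditional mean. Taking $p$ large shows that $\bar y$ obeys the same estimate. Given $\xi$, generate a Poisson$(2)$ number of clipped copies $Y_j$, and accept $\xi$ with probability $\prod_j(1+Y_j)/2$. The overall acceptance probability is $e^{\bar y(\xi)-1}$. So the accepted law is within $O(B^{-q})$ of $N(\vartheta,I)$. Aborting after $B$ queries adds an error $e^{-\Omega(B)}$. \qed

\subsection{Proof of Lemma \ref{desc}}
By (F1), $\nabla f(m+\sqrt\eta\xi)-g\preccurlyeq\Delta$. The point $m(r)+\sqrt r\xi$ differs from a sample of $N(m,\eta I)$ only by the accumulated drift in \eqref{descent}. Put $\Omega=\max_r\|\omega_r(m(r),g)\|_p$. The accumulated drift has $L^p$ norm at most $\eta\Omega$. Hence $\Omega\lesssim B^2\Delta+\eta\Omega$, which proves the first claim. The same bound holds for the Brownian interpolation of the descent.

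Consider the diffusion that starts at $m$, runs for time $\eta$, and has drift $g-\nabla W_r(x+rg)$ when time $r$ remains. This is the F\"ollmer process of $\pi_{Z,\eta}$, so it ends with that law \cite{Leh}. Drive it with the same Brownian motion as the descent.

Evaluate both drifts along the descent. By Lemma \ref{smooth}(iii) and \eqref{small}, they differ by $\preccurlyeq(\eta\Delta)^\alpha+1\preccurlyeq\eta^{-1/2}$. The lower Hessian bound in Lemma \ref{smooth}(ii) and Gr\"onwall's inequality show that the endpoints differ by $\preccurlyeq\sqrt\eta$.

Finally, $m(0)$ differs from $m(h)+\sqrt h\xi$ by $\preccurlyeq h\Delta\le\sqrt\eta$. By A.1, the corresponding means of $\nabla f$ differ from $\nabla W(Z)$ by $\preccurlyeq\eta^{\alpha/2}\le\delta$. \qed

\subsection{Proof of Lemma \ref{channel}}
Fix a term in \eqref{split}, drop the index $j$, and write $t=t_j$. We have $b^2t\le\eta$, and $V\preccurlyeq t\Delta$ by Lemma \ref{desc}. Thus
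\begin{equation}
(b|V|)^\alpha\preccurlyeq(\eta\Delta)^\alpha\le\delta/\sqrt\eta.\label{amp}
\end{equation}
Both functionals annihilate constants and have coefficients $\preccurlyeq1/b$. So the term is $\preccurlyeq\delta/(b\sqrt\eta)=\delta/\sqrt s$. A discarded term has $s=1$ and is $\preccurlyeq\delta$. Together with \eqref{tele} and Lemma \ref{desc}, this proves the first two claims.

To construct $R$, run a descent and measure $\hat V=V+\rho\zeta$, where $\rho=\sqrt t/(bB)$. By Lemma \ref{measure}, this measurement costs $\preccurlyeq\eta db^2\le s/h$ queries. At the nodes $\beta\le qb$ we have $\beta^2\rho^2\le t/2$. We absorb the measurement noise into the smoothing by setting
\[
\tilde G(\beta)=\nabla f_{t-\beta^2\rho^2}(Y+\beta\hat V),\qquad\text{so that}\quad\E_\zeta\tilde G(\beta)=G(\beta).
\]

\emph{Gradient channel.} Here $b^2t=\eta$. Let $R$ be a measurement of $s\mathsf L_b\tilde G$ with variance $s/N$. It costs $\preccurlyeq\eta d\,s/(b^2t)\le s/h$ queries, and $\E R=sF_c$.

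Condition on the descent. By Lemma \ref{smooth}(i), the Jacobian of $\sqrt s\,\mathsf L_b\tilde G$ in $\zeta$ has squared Schatten $4$-norm
\[
\lesssim s\rho^2t^{\alpha-1}d^{(\alpha-1/2)_+}\log d\preccurlyeq\eta^{1+\alpha}d^{(\alpha-1/2)_+}\le\delta.
\]
By (F3), $R-s\mathsf L_bG$ is within Wasserstein distance $\preccurlyeq\sqrt s\,\delta$ of $N(0,\frac sNI)$. Also $s\mathsf L_bG\preccurlyeq\sqrt s\,\delta$, which proves the claim.

\emph{Value channel.} Define the scalar
\[
A=\mathsf H_b\big[\beta\mapsto f_{t-\beta^2\rho^2}(Y+\beta\hat V)\big].
\]
We show that $A$ fluctuates little and that its correlation with the noise reveals $F_c$.

Let $G^0(\beta)=\nabla f_{t-\beta^2\rho^2}(Y+\beta\rho\zeta)$. By (F2), $G^0(\beta)=\sum_i(\beta\rho/\sqrt t)^iA_i(\zeta)$, where $\|A_i\|_2\lesssim\sqrt d$ for $i\ge1$. Also $\beta\rho/\sqrt t\le q/B$. Since $\mathsf H_b$ annihilates degrees up to $q$, both $\mathsf H_bG^0$ and $\mathsf H_b[\beta G^0]$ are $O(d^{-10})$ in each $L^p$. Moreover $|\tilde G-G^0|\le L(\beta|V|)^\alpha$. So \eqref{amp} gives
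\begin{equation}
\mathsf H_b\tilde G\preccurlyeq\delta/\sqrt s,\qquad\mathsf H_b[\beta\tilde G]\preccurlyeq\delta/\sqrt\eta.\label{high}
\end{equation}

Let a dot denote the derivative in a unit direction of the space of all standard Gaussian variables used. Then
\[
\dot A=\ip{\mathsf H_b\tilde G}{\dot Y}+\ip{\mathsf H_b[\beta\tilde G]}{\dot V+\rho\dot\zeta}.
\]
The accumulated noise in \eqref{descent} has derivative at most $\sqrt\eta$. By Lemma \ref{smooth}(i), $h\sum_{r\le r_0}\|\nabla^2f_r\|_{\rm op}\lesssim\sqrt{r_0}$. Hence $\dot Y$ equals the derivative of the accumulated noise up to $O(\eta)$, and $|\dot V|\preccurlyeq\sqrt{\eta t}$. Using \eqref{high} and $b\sqrt t\le\sqrt\eta$, we obtain $b|\nabla A|\preccurlyeq\delta$. By (F2),
\begin{equation}
b(A-\E A)\preccurlyeq\delta.\label{varA}
\end{equation}

Let $\xi^*$ be the normalized sum of the $\xi'_r$ over $r>\eta/2$. It is a standard Gaussian vector known to the algorithm. Shifting it by $v$ shifts the accumulated noise in $Y$ by $\sqrt\eta\,v/2$. Gaussian integration by parts and the preceding estimates give
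\begin{equation}
\big|\E[A\xi^*]-\tfrac12\sqrt\eta\,F_c\big|\preccurlyeq\sqrt\eta\,\delta.\label{score}
\end{equation}

Estimate each smoothed value in $A$ by an average of noisy queries. Each query has fluctuation $\preccurlyeq\sqrt{\eta d}$, and $b\mathsf H_b$ has coefficients $O(B)$. So $\preccurlyeq\eta d\le s/h$ queries give a conditionally unbiased $\hat A$ with $\|b(\hat A-A)\|_p\lesssim1/B$. Let $\hat A'$ come from an independent repetition of the whole procedure. Let $X$ be $2b\sqrt N(\hat A-\hat A')$ clipped to $[-1,1]$. Output
\[
R=\pm\sqrt{s/N}\,\xi^*\quad\text{with probabilities }(1\pm X)/2.
\]

For large $C_1$, \eqref{varA} shows that clipping changes $X$ by less than any power of $1/d$ in $L^2$. The bound on $\E R=\sqrt{s/N}\,\E[X\xi^*]$ now follows from \eqref{score} and $b\sqrt\eta=\sqrt s$.

Finally, put $a(v)=\E[X\mid\xi^*=v]$. By \eqref{varA}, $\|a(\xi^*)\|_2\preccurlyeq\delta$. The vector $\pm\xi^*$ has density $1+(a(v)-a(-v))/2$ relative to $N(0,I)$. Its relative entropy is at most its $\chi^2$-divergence, which is $\preccurlyeq\delta^2$. Apply (F1), and note that centering can only decrease $\mathcal W_2$. \qed

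\subsection{Proof of Lemma \ref{class}}
Almost surely, only finitely many indices are active somewhere on $\mathcal B$. Write $b_i(x)=a_i-x/(\mu\sqrt d)$. For fixed $x$ and a unit vector $y$, let $\Sigma$ be the sum of $1+\ip{b_i(x)}y^2$ over all $i$ with $v_i(x)+|b_i(x)|/d\ge0$. By stationarity,
\[
\log\E e^{\Sigma/8}\le k\,\E\exp\big(|\xi|/d+(1+\ip\xi y^2)/8\big)\lesssim k\le d.
\]
These indices include all those that are active within distance $1/d$ of $x$. Take a union bound over $1/d$-nets of $\mathcal B$ and of the unit sphere. With probability $1-o(1)$, for all $x\in\mathcal B$,
\begin{equation}
\sum_{i\text{ active at }x}\nabla v_i(x)\nabla v_i(x)^\top\preceq\frac{Cd\Lambda}{\mu^2d}I=\frac{C\Lambda}{\mu^2}I.\label{rip}
\end{equation}

The maximizer $w$ in the definition of $S$ is the Euclidean projection of $(\bar v_i)$ onto the constraint set. It is $1$-Lipschitz in $(\bar v_i)$, vanishes on inactive indices, and satisfies $|w|^2\le\sum w_i\le2k$. We have $\nabla S=\sum w_i\nabla\bar v_i$ and
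\[
\nabla^2\bar v_i=-\frac{\chi'}{\mu^2d}I+\frac{\chi''}M\nabla v_i\nabla v_i^\top.
\]
So $R$ has a Lipschitz gradient on $\mathcal B$, and \eqref{rip} gives, almost everywhere,
\[
|\nabla R|\lesssim\frac{\ell^\alpha}\Lambda,\qquad-\frac{C\ell^{\alpha-1}}{M\Lambda}I\preceq\nabla^2R\preceq\frac{C\ell^{\alpha-1}}\Lambda I.
\]
Since $\min(\ell^\alpha,\ell^{\alpha-1}r)\le r^\alpha$, the H\"older constant of $\nabla R$ is $O(1/\Lambda)$. The second term of \eqref{gate} has gradient $O(G)$ and Hessian $O(G/D)$. Its gradient therefore has H\"older constant $O(G/D^\alpha)=O(1/\Lambda)$.

As a function of the pair $(\ip zx,R)$, $F$ is convex, and its derivative in $R$ lies in $[0,1]$. So $F$ inherits the lower Hessian bound of $R$, which is $-o(1)$. With the choice of $k$ for A.3 we have $\ell^{\alpha-1}/M=d^{(\alpha-1)/2}$, so $\rho|x|^2/2+F$ is convex. Next, $U$ is a convex function of the pair $(\rho|x|^2/2+F,H)$, with partial derivatives in $[0,1]$. This gives the required convexity on $\mathcal B$.

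Since $0\le S\le4kM=4d$, we have $|F|\lesssim ud+G\sqrt d=o(\rho d)$ on $\mathcal B$. Hence $U=H$ for $|x|\ge3\sqrt d$, and $U=\rho|x|^2/2+F+\text{const}$ for $|x|\le2\sqrt d$. In particular, the convexity is global.

Finally, $\nabla U=\nabla H+\varphi'\cdot(\rho x+\nabla F-\nabla H)$. The factor $\varphi'$ is bounded and $O(d^{-1/2})$-Lipschitz in $x$, and the vector it multiplies has norm $O(\rho\sqrt d)$. So $\nabla U$ has H\"older constant $O(c_0)+o(1)\le L$. Also $|\nabla U(0)|\lesssim\ell^\alpha=o(\sqrt d)$. \qed

\subsection{Proof of Lemma \ref{mass}}
Put $\beta=1-G/\ell^\alpha=1-o(1)$, and let $\pi_0$ be the Gaussian with mean $-Gz/(1+\rho)$ and covariance $I/(1+\rho)$. Let
\[
\mathcal A=\{|x|\le2\sqrt d,\ \ R(x)\le-3K/4,\ \ -2G\le\ip zx\le-G/3\}.
\]
We have $\varphi(y)\ge y-\frac12$, with equality for $y\ge1$. So on $\{|x|\le2\sqrt d\}$, a suitable multiple of $\pi$ is bounded by $e^{-\beta R}\pi_0$, with equality on $\mathcal A$. On the event \eqref{rip}, strong log-concavity gives $\pi(|x|>2\sqrt d)=o(1)$. It therefore suffices to show that $\mathcal A$ carries almost all of the mass of $e^{-\beta R}\pi_0$.

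The average of $v_i(x)$ and $v_i(x')$ is $v_i((x+x')/2)-|x-x'|^2/(8\mu^2d)$. Hence, when $|x-x'|\ge\mu\sqrt d\Lambda$,
\begin{equation}
\int\psi(v(x))\psi(v(x'))\,d\nu\le4M^2k\,e^{-\Lambda^2/8}\le d^{-10}.\label{decor}
\end{equation}

Let $m=\E e^{-\beta R^\circ(x)}\ge1$, which does not depend on $x$. By the Poisson Laplace formula,
\[
\E e^{-\beta R^\circ(x)-\beta R^\circ(x')}\le m^2\exp\Big(u^2\int\psi(v(x))\psi(v(x'))\,d\nu\Big).
\]
The last exponential is $1+o(1)$ for the pairs in \eqref{decor}, and it is always at most $e^K$. The remaining pairs have $\pi_0\otimes\pi_0$-measure at most $e^{-d}$, while $K=o(d)$. So $m^{-1}\int e^{-\beta R^\circ}d\pi_0\to1$ in probability.

More than $2k$ indices are active at a given point with probability at most $e^{-k/3}$, and $R\ge-uk$. Replacing $R^\circ$ by $R$ thus changes the expected mass by $o(1)$.

Under the tilt by $e^{-\beta R^\circ(x)}/m$, the process is Poisson with intensity $e^{-\beta u\psi}\nu$. Then $R^\circ(x)$ has mean $-(1+o(1))K$ and variance at most $K$. By Chebyshev's inequality, $\{R^\circ>-3K/4\}$ has expected mass $o(m)$. The other conditions defining $\mathcal A$ fail on a set of $\pi_0$-measure $o(1)$ that does not depend on $\Pi$. This set also has expected mass $o(m)$. Markov's inequality completes the proof. \qed

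\subsection{Proof of Lemma \ref{info}}
(i) Condition on $z$, and let $I_1$ be the mutual information between $\Pi$ and the full transcript. It is finite, because $U-H$ is bounded. Removing point $i$ from $\Pi$ changes $U(x)$ by at most $u\psi(v_i(x))$.

Apply (F5) to the likelihood of a transcript, and integrate over transcripts. The integrand becomes the relative entropy between the runs with and without an additional point. The Gaussian chain rule and Mecke's formula give
\[
I_1\le\frac{u^2}{2\sigma^2}\sum_{t\le T}\E\sum_i\psi(v_i(x_t))^2.
\]

Since $\psi(v)^2/(4M)\le v_+/2$, for each fixed $x$ we have
\[
\log\E\exp\Big(\frac1{4M}\sum_i\psi(v_i(x))^2\Big)\le k\int_0^\infty\frac{v^2}{4M}e^{-v/2}\,dv\lesssim\frac kM.
\]
By (F4), $\E\sum_i\psi(v_i(x_t))^2\lesssim k+MI_1$. Therefore $I_1\lesssim nK+nu^2MI_1$. As $nu^2M\le\mu^2M/\Lambda^4=o(1)$, we conclude that $I_1\lesssim nK$.

Now take $N$ fixed points that are separated as in \eqref{decor}. The Poisson summands are nonnegative, so for $y\ge0$,
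\[
\log\E\exp\Big(-y\sum_{j\le N}R^\circ(x_j)\Big)\le y^2NK.
\]
Thus all $N$ values are at most $-K/8$ with probability at most $e^{-NK/256}$. If the queries were independent of $\Pi$, the probability of $N$ anchors would be at most
\[
T^Ne^{-NK/256}+Te^{-k/3}\le e^{-cNK}.
\]
Here we used $\log T\ll K$ and $NK\ll k$. By (F4), the true probability is $\lesssim nK/(NK)=o(1)$.

(ii) Condition on $\Pi$. At each anchor $x$, also reveal $\ip zx$ rounded to a multiple of $1/d$. These revelations carry $O(N\Lambda)$ nats in total. Let $I_2$ be the mutual information between $z$ and the enlarged transcript.

Only low queries carry further information. Their responses are $y_t=h_t(\ip z{x_t})+\sigma\xi_t$, where $\xi_t\sim N(0,1)$, and $h_t$ is known, nondecreasing and $G$-Lipschitz. Write $x_t$ as an anchor plus $w_t$, where $|w_t|\le\mu\sqrt d\Lambda$. Let $s_t$ be the revealed value at that anchor.

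We predict the responses with an online form of the GLM-tron update \cite{KKKS}. Starting from $p_0=0$, put
\[
\hat y_t=h_t\big(s_t+\ip{p_{t-1}}{w_t}/d\big),\qquad p_t=p_{t-1}+\frac G{\sigma^2}(y_t-\hat y_t)w_t.
\]
Let $r_t=h_t(\ip z{x_t})-\hat y_t$ and $\mathcal R=\sigma^{-2}\E\sum_tr_t^2$. Comparing each response with $N(\hat y_t,\sigma^2)$ gives
\begin{equation}
I_2\le CN\Lambda+\mathcal R/2.\label{I2}
\end{equation}

The rounding error is at most $1/d$. Monotonicity and the Lipschitz bound therefore give
\[
Gr_t\ip{z-p_{t-1}/d}{w_t}\ge r_t^2-G|r_t|/d\ge\tfrac78r_t^2-2G^2/d^2.
\]
Also $\E e^{\ip pz}\le e^{|p|^2/2d}$ for every fixed $p$. Apply (F4) to the final vector $p$ and sum its increments. Using $\sigma\ge1$, we obtain
\[
I_2\ge\E\Big[\ip pz-\frac{|p|^2}{2d}\Big]\ge\frac78\mathcal R-\frac{2nG^2}{d^2}-\frac{G^2\mu^2\Lambda^2}2(n+\mathcal R).
\]
Since $G\mu\Lambda=o(1)$, this and \eqref{I2} imply $\mathcal R\lesssim N\Lambda+n$. Hence $I_2\lesssim n\Lambda^2$. \qed

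\end{document}
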